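\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\bg}{\bar g}

\title{Lower bounds on the sample size for selecting decomposable discrete graphical models with reference priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference prior of Consonni and Massam for a decomposable discrete graphical model depends on a perfect ordering of the cliques. We determine what this dependence costs in the selection of a forest. Take $q$ binary and ternary variables, at least $D$ of each kind, and forests of diameter at most $D$ whose clique probabilities and edge mutual informations exceed a small constant. Whatever the prior on graphs, and however the orderings are chosen or averaged before seeing the data, the worst case requires a sample size of order $D+\log q$. This order is attained. Among priors built from fixed, regular, independent laws for the conditional probabilities, only those of hyper Dirichlet type achieve $\log q$ for all $D$. We also study Markov chains whose variables are drawn at random from finitely many types, not all with the same number of levels. With uniform averaging over first cliques and a polynomial edge penalty, we obtain thresholds of order $q^{1/2}$, $q^{1/3}$ and $q^{1/4}$ under three explicit conditions on the marginals, together with the exact limiting probability of recovery.

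\vspace{.4cm}
\noindent\textit{Some key words}: Bayes factor; Brownian motion; Clique; Forest; Hyper Dirichlet law; Perfect ordering; Reference prior.
\end{abstract}

\section{Introduction}

Decomposable graphical models, see Lauritzen (1996), are convenient for the Bayesian analysis of contingency tables because their likelihood splits into small multinomial pieces. When many graphs are to be compared, each needs a proper prior on its parameters, and these priors have to come from an automatic rule.

Consonni and Massam (2007, 2012) obtained such a rule from reference analysis. Given a perfect ordering of the cliques, their prior makes the conditional distributions of residuals given separators independent and Dirichlet, with all prior counts equal to $1/2$. In the 2007 paper they note that the parametrization depends on the ordering, and that the counts need not be the margins of a single table. They also propose the prior, with some caution, for computing Bayes factors. With a fixed number of variables and positive cell probabilities, the ordering changes a log marginal likelihood by a bounded amount only, and the usual asymptotics apply (Haughton, 1988). One might hope that in larger problems a good choice of ordering, or an average over orderings, would make the dependence harmless.

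A different line of work removes the dependence by assumption. The hyper Dirichlet law of Dawid and Lauritzen (1993) has independent conditional probabilities under every perfect ordering, and Heckerman et al.\ (1995) take equal treatment of equivalent networks as an axiom. Geiger and Heckerman (1997) and Massam and Weso{\l}owski (2016) show that independence under suitable sets of orderings characterizes the Dirichlet and hyper Dirichlet laws. These results do not measure what is lost when the axiom is dropped. A natural benchmark is the number of observations needed to find a forest on $q$ variables. Tan et al.\ (2011) show that essentially $\log q$ suffice for a pruned version of the algorithm of Chow and Liu (1968). For high-dimensional Bayesian selection of Gaussian decomposable graphs, see Niu et al.\ (2019) and Lee and Cao (2020).

We consider two questions: how well the reference prior can select a graph if the orderings and the prior on graphs are chosen in the best possible way, and how it behaves on distributions that were not designed against it. In \S\ref{sec:ml} we isolate the part of the marginal likelihood that depends on the ordering. In \S\ref{sec:worst} we treat forests of diameter at most $D$, with clique probabilities and edge mutual informations bounded below, and with enough variables of each size. As soon as ternary as well as binary variables are present, the best sample size has order $D+\log q$, which can be linear in $q$. The proof covers a general class of priors, and singles out those of hyper Dirichlet type by their sample size. In \S\ref{sec:chain} we give an asymptotically sharp criterion for the recovery of a chain, and deduce limit laws for random chains. Sampling noise alone can raise the sample size to $q^{1/3}$ or $q^{1/4}$. The last section discusses the scope of the results, and the Appendix contains the proof of an invariance principle.

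\section{Marginal likelihoods and perfect orderings}\label{sec:ml}

\subsection{Preliminaries}

Let $V$ be a set of $q\ge2$ variables. Variable $v$ has $r_v$ levels, where $2\le r_v\le\rho$ and $\rho$ is fixed. For $A\subseteq V$ we write $\cI_A$ for the set of cells $i_A$ of the $A$-marginal table. We observe $N$ independent units with distribution $p$, and denote the data by $n$. The marginal counts are $n(i_A)$, with $n(i_\emptyset)=N$, and $\hat p(i_A)=n(i_A)/N$. For a pair $e=\{u,v\}$, the mutual information under $p$ is $J_e=J_{uv}$, and that under $\hat p$ is $\hat J_e$. We put $(\alpha)_j=\Gamma(\alpha+j)/\Gamma(\alpha)$.

An ordering $o=(C_1,\dots,C_k)$ of the cliques of a decomposable graph $G$ has separators $S_l=C_l\cap\bigcup_{j<l}C_j$ and residuals $R_l=C_l\setminus S_l$, so that $S_1=\emptyset$. It is perfect if each $S_l$, $l>1$, lies in an earlier clique. All perfect orderings have the same separators, with the same multiplicities. We regard $p^{R_l|S_l}$ as a stochastic matrix with one row for each $i_{S_l}$.

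\begin{definition}
A \emph{prior scheme} specifies, for $s\ge1$ and $r\ge2$, a probability density $g_{s,r}$ on the positive $s\times r$ stochastic matrices $\tau$, under which the rows are independent. Densities are taken with respect to $d\tau/\prod_{ij}\tau_{ij}$, which is Lebesgue measure on the log-odds. They are assumed positive, continuous and bounded. Given $G$ and a perfect ordering $o$, the matrices $p^{R_l|S_l}$ are independent, with densities $g_{|\cI_{S_l}|,|\cI_{R_l}|}$.
\end{definition}

We drop the subscripts of $g$ when they are clear. Dirichlet rows with prior counts $\alpha_{ij}>0$ correspond to $g(\tau)\propto\prod\tau_{ij}^{\alpha_{ij}}$. The \emph{reference scheme} has $\alpha_{ij}=1/2$ throughout, and gives the prior in Proposition 3.1 of Consonni and Massam (2007).

\begin{definition}
A scheme is \emph{hyperconsistent} if, for $2\le s,r\le\rho$, the density $g_{s,r}$ is Dirichlet with a table of prior counts $\alpha^{s,r}$, where $\alpha^{r,s}$ is the transpose of $\alpha^{s,r}$ and the row sums of $\alpha^{s,r}$ do not depend on $r$.
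\end{definition}

On a tree, a hyperconsistent scheme gives a hyper Dirichlet prior, except that the law of the first clique is unrestricted. The reference scheme has row sums $r/2$. It is therefore not hyperconsistent if $\rho\ge3$.

Let $m(G,o)$ be the marginal likelihood. An \emph{ordering rule} assigns to each $G$ a probability distribution $w(o|G)$ on its perfect orderings, possibly degenerate. Together with a prior $\Pi$ on decomposable graphs it gives
\[
\Pi(G|n)\propto\Pi(G)\,m(G),\qquad m(G)=\sum_o w(o|G)\,m(G,o).
\]
Both $w$ and $\Pi$ may depend on $V$, on the numbers of levels and on $N$, but not on the data.

\subsection{The effect of the ordering}

When the clique counts are positive, define
\[
L(G)=\prod_{l=1}^k\frac{\prod_{i_{C_l}}\Gamma(n(i_{C_l}))}{\prod_{i_{S_l}}\Gamma(n(i_{S_l}))},
\]
which does not depend on $o$. For disjoint $R,S$, let $\bg(R|S)$ be the expectation of $g(\tau)$ when the rows of $\tau$ are independent and Dirichlet with parameters $(n(i_S,i_R),\,i_R\in\cI_R)$.

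\begin{lemma}\label{lem:fact}
If the counts involved are positive, then
\begin{equation}\label{eq:fact}
m(G,o)=L(G)\prod_{l=1}^k\bg(R_l|S_l).
\end{equation}
Joining two components of $G$ by an edge $e=\{u,v\}$ multiplies $L(G)$ by
\[
B_e=\frac{\Gamma(N)\prod\Gamma(n(i_u,i_v))}{\prod\Gamma(n(i_u))\prod\Gamma(n(i_v))}.
\]
Consider tables of bounded size whose probabilities under $p$ exceed a fixed positive constant. For every $\epsilon>0$ there is $\epsilon'>0$ such that, if $N$ is large and $|\hat p-p|\le\epsilon'$ in each cell of the table concerned, then
\begin{gather}
|\log\bg(R|S)-\log g(p^{R|S})|\le\epsilon,\label{eq:gbar}\\
\log B_e=N\hat J_e-\tfrac12(r_u-1)(r_v-1)\log N+O(1).\label{eq:B}
\end{gather}
\end{lemma}

\begin{proof}
The likelihood of a row, multiplied by $d\tau/\prod\tau_{ij}$, is a Dirichlet measure of total mass $\prod_{i_R}\Gamma(n(i_S,i_R))/\Gamma(n(i_S))$. This gives (\ref{eq:fact}), and $B_e$ is read off from $L(G)$. After normalization these Dirichlet laws have mean $\hat p^{R|S}$ and variances $O(1/N)$. Since $g$ is bounded, and is uniformly continuous and bounded away from zero on compact sets, (\ref{eq:gbar}) follows. Stirling's formula gives (\ref{eq:B}).
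\end{proof}

For Dirichlet rows and single variables $u,v$ we have explicitly
\begin{equation}\label{eq:dir}
\bg(v|u)=\prod_{i_u,i_v}\frac{(\alpha_{i_ui_v})_{n(i_u,i_v)}}{\Gamma(n(i_u,i_v))}\Bigg/
\prod_{i_u}\frac{(\alpha_{i_u+})_{n(i_u)}}{\Gamma(n(i_u))}.
\end{equation}

\subsection{The case of forests}\label{sec:forests}

We identify a forest with its set of edges. Its cliques are its edges and its isolated vertices. In a perfect ordering, the edges already listed from one tree always form a connected set. Otherwise some later edge would join two listed pieces, and its separator would lie in no earlier clique. Hence the ordering matters only through the first edge of each tree, which we call its \emph{root}. Every other edge has as separator its endpoint nearer to the root.

\begin{definition}
For $D\ge1$ and $\delta>0$, let $\cP(D,\delta)$ be the set of distributions $p$ that are Markov with respect to a forest $F_p$ such that all paths have at most $D$ edges, $p(i_C)\ge\delta$ for every cell of every clique, and $J_e\ge\delta$ for every edge.
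\end{definition}

The last two conditions correspond to assumptions (A1) and (A2) of Tan et al.\ (2011). They imply that all two-way probabilities are at least $\delta^2$. From now on $c$, $K$ and the constants in $O(\cdot)$ depend only on the scheme, $\rho$ and $\delta$, unless we say otherwise.

\begin{definition}
The \emph{averaged posterior with penalty $\kappa\ge0$} uses the prior $\Pi(F)\propto q^{-\kappa|F|}$ on forests, and the rule that picks the root of each tree uniformly and independently.
\end{definition}

For a tree $T$ and a vertex $s$ of $T$, direct the edges away from $s$ and put
\[
\Phi(T,s)=\sum_{u\to v}\log\bg(v|u),\qquad \Phi(F)=\sum_{T}\max_{s}\Phi(T,s).
\]
The second sum is over the components $T$ of the forest $F$. Let $\cE$ be the event that $|\hat p-p|\le K_0(\log q/N)^{1/2}$ in every cell of every one-way and two-way table. By Hoeffding's inequality we can fix $K_0$ so that $P(\cE)\ge1-1/q$.

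\begin{lemma}\label{lem:odds}
Let $p\in\cP(D,\delta)$ and $\epsilon>0$. If $N/\log q$ is large enough, depending on $\epsilon$, the following hold on $\cE$.
\begin{itemize}
\item[a)] For all pairs $e=\{u,v\}$, $|\log\bg(v|u)|\le K$ and $|\log B_e-NJ_e|\le\epsilon N$. If $J_e=0$, then $\log B_e\le K\log q$.
\item[b)] For the averaged posterior and every forest $F$,
\begin{align}
\log\frac{\Pi(F|n)}{\Pi(F_p|n)}={}&\sum_{e\in F\setminus F_p}\log B_e-\sum_{e\in F_p\setminus F}\log B_e+\Phi(F)-\Phi(F_p)\nonumber\\
&-\kappa(|F|-|F_p|)\log q+O(|F\triangle F_p|\log q).\label{eq:odds}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
Part a) follows from Lemma \ref{lem:fact}. For its last assertion, bound $N\hat J_e$ by Pearson's statistic, which is $O(\log q)$ on $\cE$.

If $s$ is an endpoint of the root of $T$, the factors $\bg$ of $T$ have product $\exp\{\Phi(T,s)+O(1)\}$. Their average over the roots is thus $\exp\{\max_s\Phi(T,s)+O(\log q)\}$. Components common to $F$ and $F_p$ cancel exactly. Every other component contains an endpoint of an edge of $F\triangle F_p$. This proves b).
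\end{proof}

We shall use twice the following consequence:
\begin{equation}\label{eq:sum}
\text{if (\ref{eq:odds}) is at most $-4|F\triangle F_p|\log q$ for all $F$, then $\Pi(F_p|n)\ge1-1/q$.}
\end{equation}
Indeed the odds of the forests $F\ne F_p$ then add up to at most $(1+q^{-4})^{q^2/2}-1\le1/q$.

We call the edges of $F\setminus F_p$ \emph{false}, and those of $F_p\setminus F$ \emph{missing}. The next lemma collects two standard facts.

\begin{lemma}\label{lem:swap}
Let $p\in\cP(D,\delta)$.
\begin{itemize}
\item[a)] If $u,v$ are joined in $F_p$ by a path with $\ell\ge2$ edges, then $J_{uv}\le(1-\delta)^\ell\log\rho$, and $J_{uv}\le J_e-\delta^2$ for every edge $e$ of the path.
\item[b)] Given a forest $F$, let $A$ be the set of false edges with both ends in one component of $F_p$. There is an injection $\iota$ from $A$ to the missing edges such that $\iota(e)$ lies on the path of $F_p$ between the ends of $e$.
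\end{itemize}
\end{lemma}

\begin{proof}
a) Let $v'$ be the neighbour of $v$ on the path. The entries of $p^{v|v'}$ are at least $\delta$, so this transition can be realized by ignoring its input with probability $\delta$. Hence $J_{uv}\le(1-\delta)J_{uv'}$, and iteration gives the first bound. For the second, we may suppose $e\ne\{v',v\}$, by exchanging $u$ and $v$ if necessary. Then $J_{uv'}\le J_e$.

b) Take $A'\subseteq A$, and let $M$ be the set of missing edges on the corresponding paths. Vertices connected in the forest $(F\cap F_p)\cup A'$ are connected in $(F\cap F_p)\cup M$. Thus $|A'|\le|M|$, and Hall's marriage theorem applies.
\end{proof}

\section{Sample size in the worst case}\label{sec:worst}

We first turn the failure of hyperconsistency into a short chain on which the prior prefers one direction. For a positive Markov chain on $v_0,\dots,v_b$, define its \emph{slope} as
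\[
\sum_{j=1}^b\big\{\log g(p^{v_{j-1}|v_j})-\log g(p^{v_j|v_{j-1}})\big\}.
\]
By (\ref{eq:fact}) and (\ref{eq:gbar}), this is approximately the gain in log marginal likelihood when the root is moved across the chain, from $v_0$ to $v_b$. Slopes add when chains are concatenated, and change sign when a chain is reversed.

We need the following theorem of Geiger and Heckerman (1997). Let a random $s\times r$ probability table, $s,r\ge2$, have a strictly positive density. Suppose that its row margin and its $s$ conditional rows are mutually independent, and that the same holds for columns. Then the table has a Dirichlet law.

\begin{lemma}\label{lem:block}
If the scheme is not hyperconsistent, there are $s,r\in\{2,\dots,\rho\}$ and two positive Markov chains on seven variables, with numbers of levels $(2,s,r,2,r,s,2)$, whose slopes are $0$ and some $h>0$. In both chains the end variables are uniform and adjacent variables are dependent.
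\end{lemma}

\begin{proof}
Let $t$ be a positive $s\times r$ probability table for $(u,v)$, with margins $\mu,\mu'$. Form the chain $x,u,v,y$, where $x$ and $y$ are uniform binary variables, independent of each other and of $(u,v)$. Let $\phi_s(\mu)$ be the value of $g_{2,s}$ at the matrix with both rows equal to $\mu$. Up to a term that does not depend on $t$, the slope of this chain is
\[
\log\{\phi_r(\mu')\,g_{r,s}(t^{u|v})\}-\log\{\phi_s(\mu)\,g_{s,r}(t^{v|u})\}.
\]
Suppose that this is constant in $t$ for every $s,r$. The two expressions in braces are then proportional. They are positive and bounded, so they define one probability density for $t$, with respect to Lebesgue measure on the simplex. The Jacobian of $(\mu,t^{v|u})\mapsto t$ is $\prod_i\mu_i^{r-1}$. Hence $\mu$ and the rows of $t^{v|u}$ are independent, and similarly for columns.

By the theorem just quoted, and continuity, the density is proportional to $\prod t_{ij}^{\alpha_{ij}}$. It follows that
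\[
g_{s,r}(\tau)\propto\prod\tau_{ij}^{\alpha_{ij}},\qquad
g_{r,s}(\tau)\propto\prod\tau_{ji}^{\alpha_{ij}},\qquad
\phi_s(\mu)\propto\prod\mu_i^{\alpha_{i+}}.
\]
The $\alpha_{ij}$ are positive because $g_{s,r}$ is proper. The row sums are determined by $\phi_s$, and so do not depend on $r$. The scheme would then be hyperconsistent.

Thus for some $s,r$ there are two chains $Q_1,Q_2$ of the above form with slopes $h_1>h_2$. Perturb them slightly so that adjacent variables become dependent, keeping $x,y$ uniform and $h_1>h_2$. Now continue $Q_1$ from its last variable by the reversal of $Q_1$, or by the reversal of $Q_2$. The slopes are $0$ and $h_1-h_2$.
\end{proof}

We call the two chains \emph{blocks}. Their sequence of levels is a palindrome, so that a block can be laid on given variables in either direction.

\begin{theorem}\label{th:lower}
Suppose that the scheme is not hyperconsistent. There are $\delta,c,N_0>0$, depending only on the scheme and $\rho$, with the following property. Let $V$ contain at least $D$ variables with each number of levels $2,\dots,\rho$, and let $N_0\le N\le cD$. Then for every prior on decomposable graphs and every ordering rule there is $p\in\cP(D,\delta)$ such that
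\[
P\{\Pi(F_p|n)\le e^{-N}\}\ge1-e^{-cN}.
\]
\end{theorem}

The proof joins two paths at ends that are far from their roots. This device is familiar from the problem of maintaining orientations in a changing graph, see Brodal and Fagerberg (1999).

\begin{proof}
Put $k=\lceil10N/h\rceil$ and $Z=hk$. Let $F_0$ consist of two disjoint paths, each with the levels of $2k$ consecutive blocks and hence with $12k$ edges. For small $c$ we have $24k+2\le D$, so there are enough variables. The remaining variables are isolated and uniform. They contribute the same factor to all the marginal likelihoods below, and we disregard them.

Under $w(\cdot|F_0)$, the root of each path falls in one of its two halves. Choose a pair of halves that has probability at least $1/4$, and call them the \emph{far} halves. Let $x$ and $y$ be the ends of the paths in the other, \emph{near}, halves. Let $F_1$ be $F_0$ with the edge $\{x,y\}$ added.

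We define two distributions. Under $p_0$ the paths are independent and all blocks have slope $0$. Under $p_1$ the pair $x,y$ has a fixed positive, dependent table with uniform margins. Read outwards from $x$ and $y$, the blocks of $p_1$ have slope $h$ in the near halves and slope $0$ in the far halves. For a suitable $\delta$, both distributions lie in $\cP(D,\delta)$, and their forests are $F_0$ and $F_1$.

Take $\epsilon=h/720$. Under either distribution, Hoeffding's inequality shows that (\ref{eq:gbar}) and (\ref{eq:B}) hold for the $O(N)$ edge tables of $F_1$, with probability at least $1-e^{-cN}$. We work on this event. Since $x,y$ are binary,
\[
K^{-1}N^{-1/2}\le B_{xy}\le Ke^N.
\]
Let $Q$ be $L(F_0)$ times the product of $\bg(v|u)$ over the edges of the two paths, directed outwards from $x$ and $y$. If a path has its root at its $j$-th edge, the first $j-1$ edges are reversed. This adds to the log marginal likelihood the amount $0$ under $p_0$, and $h\min(j/6,k)$ under $p_1$. In both cases the error is at most $24k\epsilon+K=Z/30+K$. The forest $F_0$ has a root in each path. In $F_1$, at least one of the two paths stays entirely directed outwards.

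Suppose first that $\Pi(F_1)\le e^{Z/2}\Pi(F_0)$, and take $p=p_1$. Then
\[
m(F_1)\le KQ\,e^{N+Z+Z/30},\qquad m(F_0)\ge K^{-1}Q\,e^{2Z-2Z/30}.
\]
Therefore $\Pi(F_1|n)\le Ke^{N-2Z/5}\le Ke^{-3N}$.

Suppose next that $\Pi(F_1)>e^{Z/2}\Pi(F_0)$, and take $p=p_0$. Then
\[
m(F_0)\le KQ\,e^{2Z/30},\qquad m(F_1)\ge K^{-1}Q\,N^{-1/2}e^{-Z/30}.
\]
Therefore $\Pi(F_0|n)\le KN^{1/2}e^{-2Z/5}\le KN^{1/2}e^{-4N}$. Both bounds are below $e^{-N}$ for $N\ge N_0$.
\end{proof}

We now show that averaging over the roots attains this order.

\begin{theorem}\label{th:upper}
Fix any scheme and $\delta>0$. For each sufficiently large $\kappa$ there is $K_\kappa$ such that, if $N\ge K_\kappa(D+\log q)$, the averaged posterior with penalty $\kappa$ satisfies
\[
P\{\Pi(F_p|n)\ge1-1/q\}\ge1-1/q\qquad\text{for all }p\in\cP(D,\delta).
\]
If the scheme is hyperconsistent, $N\ge K_\kappa\log q$ is enough.
\end{theorem}

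\begin{proof}
We work on $\cE$. Let $\Omega\ge1$ bound $|\Phi(T,s)-\Phi(T,s')|$ for all subtrees $T$ of $F_p$. Only the edges between $s$ and $s'$ are reversed, so we can take $\Omega=KD$. For a hyperconsistent scheme, (\ref{eq:dir}) gives
\[
\frac{\bg(v|u)}{\bg(u|v)}=\frac{\beta_v}{\beta_u},\qquad
\beta_v=\frac{\Gamma(N)}{(\alpha_{++})_N}\prod_{i_v}\frac{(\alpha_{i_v+})_{n(i_v)}}{\Gamma(n(i_v))}.
\]
Here $\alpha_{i_v+}$ are the row sums for $r_v$ levels, and $\alpha_{++}$ is the total common to all the tables. These ratios telescope, and $\log\beta_v=O(1)$ by Stirling's formula. In this case we can take $\Omega=K$.

Adding an edge to a forest, without creating a cycle, raises $\Phi$ by at most $K$. To see this, restrict the best orientation of the new tree to its two pieces. Deleting an edge from a subforest of $F_p$ raises $\Phi$ by at most $K\Omega$. Passing from $F_p$ to $F\cap F_p$ and then to $F$, we obtain
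\[
\Phi(F)-\Phi(F_p)\le K\Omega\,|F_p\setminus F|+K|F\setminus F_p|.
\]
Let $F$ have $k$ missing edges, and $k'$ false edges between different components of $F_p$. Pair each of the other false edges $e$ with $\iota(e)$. Then $|F\triangle F_p|\le2k+k'$. By Lemma \ref{lem:swap}, and Lemma \ref{lem:odds} with $\epsilon=\delta^2/4$, expression (\ref{eq:odds}) is at most
\[
k\{-\delta^2N/2+K\Omega+(K+\kappa)\log q\}+k'(K-\kappa)\log q,
\]
where $K$ does not depend on $\kappa$. For $\kappa\ge K+8$ and $N$ as in the statement, this is at most $-8(k+k')\log q$. We conclude by (\ref{eq:sum}).
\end{proof}

For a given scheme, let $N^*$ be the least $N$ for which some prior on decomposable graphs and some ordering rule achieve $P\{\Pi(F_p|n)>1/2\}\ge1/2$ for all $p\in\cP(D,\delta)$.

\begin{cor}\label{cor}
Fix a scheme and a sufficiently small $\delta$. Let $q$ be large, and let $V$ contain at least $D$ variables with each number of levels $2,\dots,\rho$. Then, up to constant factors,
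\[
N^*\asymp\begin{cases}\log q&\text{if the scheme is hyperconsistent,}\\ D+\log q&\text{otherwise.}\end{cases}
\]
For $\rho\ge3$, the reference scheme falls in the second case.
\end{cor}

\begin{proof}
The upper bounds are Theorem \ref{th:upper}. For small $\delta$, every matching is the forest of some $p\in\cP(D,\delta)$, and there are at least $\lfloor q/2\rfloor!$ matchings. There are at most $\rho^{Nq}$ samples, and each gives posterior probability above $1/2$ to at most one graph. Summing the probabilities of success over the matchings gives $\lfloor q/2\rfloor!/2\le\rho^{N^*q}$. Thus $N^*\ge c\log q$, which exceeds $N_0$ for large $q$. If the scheme is not hyperconsistent, Theorem \ref{th:lower} now gives $N^*>cD$.
\end{proof}

Variables with different numbers of levels serve only to produce clique tables of different sizes. Outside the class of forests, binary variables are enough.

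\begin{example}
Take the reference scheme, and five binary variables with cliques
\[
\{x,u\},\quad\{u,z,v\},\quad\{v,y\}.
\]
Let $x$ and $y$ be uniform, and write $\pi_u$ for the product of the two marginal probabilities of $u$. A residual with $r$ cells and separator $\{u\}$ has density proportional to $\pi_u^{-r/2}\prod p(i_C)^{1/2}$. The slope from $x$ to $y$, now summed over cliques, is therefore
\[
\log\frac{\pi_x\pi_u^2\pi_v}{\pi_u\pi_v^2\pi_y}=\log\frac{\pi_u}{\pi_v}.
\]
Let $u$ be uniform. The slope is $0$ if $v$ is uniform, and $\log(4/3)$ if $v$ has distribution $(1/4,3/4)$. In both cases choose positive clique tables with all interactions present.

These two blocks have the same symmetric graph. The description of perfect orderings in \S\ref{sec:forests} remains valid for a string of cliques joined at distinct single vertices. The proof of Theorem \ref{th:lower} therefore applies, with three cliques per block in place of six edges. For $N_0\le N\le cq$, every graph prior and ordering rule fail, in the sense of that theorem, on a binary model whose cliques have at most three vertices.
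\end{example}

\section{Sample size associated to a chain}\label{sec:chain}

The distributions in Theorem \ref{th:lower} were built for the purpose. We now consider a given chain, and determine when the averaged posterior recovers it.

Let $F_p$ be the path $1,2,\dots,q$, and call $H(s)=\Phi(F_p,s)$ its \emph{profile}. The \emph{depth} of the edge $e=\{s,s+1\}$ is
\[
\Delta_e=\min\Big\{\max_{t\le s}H(t),\ \max_{t\ge s}H(t)\Big\}-H(s)\ \ge0 .
\]
Deleting $e$ loses about $NJ_e$ in log likelihood. It also allows a second root, which gains about $\Delta_e$. The next result shows that no other change of graph needs to be considered. Put
\[
\Xi=\max_{e\in F_p}\,(\Delta_e/N-J_e).
\]

\begin{prop}\label{prop:crit}
Fix a scheme, $\delta,\epsilon>0$ and $\kappa\ge0$. Let $p\in\cP(q,\delta)$ have the above path as its forest. If $N/\log q$ is large enough, then on $\cE$ the averaged posterior satisfies
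\[
\Pi(F_p|n)\le1/q\ \text{ if }\Xi\ge\epsilon,\qquad \Pi(F_p|n)\ge1-1/q\ \text{ if }\Xi\le-\epsilon .
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:odds} the increments of $H$ are bounded. Let $F\ne F_p$ have missing edges $\{c_j,c_j+1\}$, where $c_1<\dots<c_k$. It has at most $k$ false edges, and these join different segments of $F\cap F_p$. Orient $F$ so as to attain $\Phi(F)$. Each of the $k+1$ segments is then directed away from one of its vertices, which we call its \emph{source}. Sources and missing edges alternate along the path: $s_0\le c_1<s_1\le\dots\le c_k<s_k$. Comparing the two sides edge by edge gives
\begin{equation}\label{eq:alt}
\Phi(F)=\sum_{j=0}^kH(s_j)-\sum_{j=1}^kH(c_j)+O(k).
\end{equation}
If $F=F_p\setminus\{e\}$, the two sources can be chosen freely, and so $\Phi(F)-\Phi(F_p)=\Delta_e+O(1)$. The first assertion follows from Lemma \ref{lem:odds}.

For the second, observe that every alternating sequence satisfies
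\begin{equation}\label{eq:valley}
\sum_{j=0}^kH(s_j)-\sum_{j=1}^kH(c_j)\le\max_sH(s)+\sum_{j=1}^k\Delta_{\{c_j,c_j+1\}}.
\end{equation}
Indeed, single out a highest source, and pair each other source with the next missing edge in the direction of that one. The difference in height within a pair is at most the depth of its edge.

Choose $\ell\ge2$ with $(1-\delta)^\ell\log\rho\le\epsilon/4$. Call a false edge \emph{short} if its ends are at most $\ell$ apart. Let $M$ be the set of missing edges that are not images of short edges under $\iota$. We claim that
\begin{equation}\label{eq:claim}
\Phi(F)-\Phi(F_p)\le\sum_{e\in M}\Delta_e+K\ell k.
\end{equation}

Take the union of the closed intervals spanned by the missing edges and the short edges, and call its components \emph{zones}. Their total length is at most $(\ell+1)k$. Within a zone, sources and missing edges alternate. Remove them from (\ref{eq:alt}) in consecutive pairs, until at most one item is left in each zone. This changes the sum by $O(\ell k)$, and the remaining sequence still alternates.

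A missing edge is left only in a zone that had fewer sources than missing edges. Every false edge points to a source, and different false edges point to different sources, because a vertex has at most one parent. Such a zone therefore has fewer short edges than missing edges. Since $\iota$ maps each short edge into its own zone, the zone contains an edge of $M$. Replace the missing edge that was left by this one. Over all zones, this costs a further $O(\ell k)$. Applying (\ref{eq:valley}) to the resulting sequence proves (\ref{eq:claim}).

Insert (\ref{eq:claim}) in (\ref{eq:odds}), and replace each $\log B_e$ by $NJ_e$. By Lemma \ref{lem:swap}, a short edge and its image together contribute at most $-\delta^2N$. An edge $e\in M$, together with the false edge mapped to it if there is one, contributes at most $\Delta_e-NJ_e+\epsilon N/4\le-3\epsilon N/4$. For $N/\log q$ large, all remaining terms add up to an arbitrarily small multiple of $kN$. Thus (\ref{eq:odds}) is at most $-kN\min(\delta^2,\epsilon)/2$, and (\ref{eq:sum}) applies.
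\end{proof}

We apply the criterion to a simple model of heterogeneous variables.

\begin{definition}
Fix a finite set of \emph{types}. Type $a$ has a probability $\lambda_a>0$, a number of levels $r_a$, and a positive marginal distribution $\mu_a$. For each ordered pair of types fix a positive table $t_{ab}$, with margins $\mu_a$ and $\mu_b$, that is not their product. The \emph{random chain} is obtained by drawing types $a_1,\dots,a_q$ independently from $\lambda$, and letting $p$ be the Markov chain with tables $t_{a_va_{v+1}}$.
\end{definition}

Probabilities now refer to the types and the data jointly. Let $J>0$ be the least mutual information of the tables $t_{ab}$, and put
\[
\chi_a=\log\Gamma(r_a/2)+\tfrac12\sum_i\log\mu_a(i).
\]
We assume that the $r_a$ are not all equal, and distinguish three cases, indexed by $d$:
\begin{itemize}
\item $d=0$: the points $(r_a,\chi_a)$ are not collinear;
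\item $d=1$: these points are collinear, and some $\mu_a$ is not uniform;
\item $d=2$: there are two types, and both marginals are uniform.
\end{itemize}
Let $\Theta$ be the sum of two independent copies of the exit time of standard Brownian motion from $[-1,1]$. Its Laplace transform is $Ee^{-y\Theta}=\cosh^{-2}\sqrt{2y}$.

\begin{theorem}\label{th:random}
Consider the reference scheme, the averaged posterior with any fixed penalty $\kappa\ge0$, and a random chain in case $d\in\{0,1,2\}$. There is $\sigma>0$, depending only on the types and their tables, with the following property. Let $q\to\infty$, with $N/\log q\to\infty$ and $q/N^{d+2}\to z\in[0,\infty]$. Then $\Pi(F_p|n)$ converges in distribution to a Bernoulli variable with success probability
\begin{equation}\label{eq:limit}
P(\Theta>\sigma^2z/J^2).
\end{equation}
For $d=0$, $\sigma^2$ is twice the determinant of the covariance matrix of $(r_a,\chi_a)$ under $\lambda$.
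\end{theorem}

The thresholds for $N$ are thus $q^{1/2}$, $q^{1/3}$ and $q^{1/4}$. The theorem rests on the following lemma. Its proof, in the Appendix, also gives $\sigma$ in each case. We set $H=0$ outside $\cE$.

\begin{lemma}\label{lem:fclt}
In the setting of Theorem \ref{th:random}, put $b=\sigma q^{1/2}N^{-d/2}$. Then $\max_s|H(s)-H(1)|=O_P(b+1)$. If $z>0$, the process
\[
\{H(1+\lfloor(q-1)t\rfloor)-H(1)\}/b,\qquad0\le t\le1,
\]
converges weakly to a standard Brownian motion $W$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:random}]
With probability tending to one, every edge lies within $O(\log q)$ steps of an edge with $J_e=J$. The depths of adjacent edges differ by $O(1)$. Hence
\[
\Xi=\max_e\Delta_e/N-J+o_P(1).
\]
We have $b/N\to\sigma z^{1/2}$. If $z=0$, Lemma \ref{lem:fclt} gives $\Xi\to-J$ in probability. If $z>0$, it shows that $\max_e\Delta_e/b$ converges in distribution to
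\[
\Lambda=\sup_{0\le s\le t\le u\le1}\{\min(W_s,W_u)-W_t\}.
\]
Now $\Lambda\ge y$ exactly when two things happen in succession by time $1$. First $W$ falls by $y$ from its running maximum. Then it rises by $y$ from its running minimum after that moment. By L\'evy's theorem and the strong Markov property, the two waiting times are independent, and each is distributed as the time for $|W|$ to reach $y$; compare Neveu and Pitman (1989). So $\Lambda$ has the law of $\Theta^{-1/2}$, which is continuous and carried by $(0,\infty)$.

In all cases, then, $\Xi$ converges in distribution to $\sigma(z/\Theta)^{1/2}-J$, read as $+\infty$ when $z=\infty$. This limit has no atom at $0$. Apply Proposition \ref{prop:crit} and let $\epsilon\to0$.
\end{proof}

\noindent\textbf{Remarks.}
1. With two types the points $(r_a,\chi_a)$ are always collinear. The slope of every stretch of the chain is then bounded, however long the stretch is. The valleys of the profile come entirely from sampling error, and they are deep enough to break the chain.

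2. The balance between a fixed cost for a break and a gain that grows like the square root of the length is the argument of Imry and Ma (1975) for a magnet in a random field. Here the direction of an edge plays the part of a spin.

\section{Discussion}

Consonni and Massam derived their priors for estimation within a given graph, and our results do not concern that use. They show how far the same priors can be taken in model comparison. A variable with a neighbour $u$ receives the prior count $r_u/2$ per level from their common table. Two neighbours of different sizes therefore disagree about it, and the disagreements accumulate along a path. By Theorem \ref{th:lower}, no choice of orderings and no prior on graphs can compensate for this in all cases. By Corollary \ref{cor}, changing the prior counts, or leaving the Dirichlet family, improves the order of the worst-case sample size only if the new scheme is hyperconsistent. The classical characterizations assume that different orderings give the same prior. Here the corresponding condition on the prior counts follows from a requirement on the sample size.

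Theorem \ref{th:lower} holds for any prior on decomposable graphs, whereas our upper bounds and limit laws are for priors on forests. We have not considered ordering rules that look at the data, or parameter priors that change with $q$ or $N$. Theorem \ref{th:random} leaves out one degenerate case, in which there are three or more types, all uniform, with collinear points $(r_a,\chi_a)$. It would be of interest to know whether the diameter of a junction tree governs the sample size for decomposable graphs with bounded cliques, as $D$ does for forests.

\section{References}

\begin{description}\setlength{\itemsep}{0pt}
\item BRODAL, G. S. \& FAGERBERG, R. (1999). Dynamic representations of sparse graphs. In \emph{Algorithms and Data Structures}, Lecture Notes in Computer Science \textbf{1663}, 342--351.
\item CHOW, C. K. \& LIU, C. N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory} \textbf{14}, 462--467.
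\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.
\item CONSONNI, G. \& MASSAM, H. (2012). Parametrizations and reference priors for multinomial decomposable graphical models. \emph{J. Multivariate Anal.} \textbf{105}, 380--396.
\item DAWID, A. P. \& LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} \textbf{21}, 1272--1317.
\item GEIGER, D. \& HECKERMAN, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Ann. Statist.} \textbf{25}, 1344--1369.
\item GORDIN, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} \textbf{10}, 1174--1176.
\item HAUGHTON, D. M. A. (1988). On the choice of a model to fit data from an exponential family. \emph{Ann. Statist.} \textbf{16}, 342--355.
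\item HECKERMAN, D., GEIGER, D. \& CHICKERING, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. \emph{Machine Learning} \textbf{20}, 197--243.
\item IMRY, Y. \& MA, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} \textbf{35}, 1399--1401.
\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.
\item LEE, K. \& CAO, X. (2020). Bayesian inference for high-dimensional decomposable graphs. arXiv:2004.08102.
\item LYONS, T. J. \& ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} \textbf{157--158}, 249--271.
\item MASSAM, H. \& WESO{\L}OWSKI, J. (2016). A new prior for discrete DAG models with a restricted set of directions. \emph{Ann. Statist.} \textbf{44}, 1010--1037.
\item MCLEISH, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} \textbf{2}, 620--628.
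\item NEVEU, J. \& PITMAN, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. In \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Mathematics \textbf{1372}, 239--247.
\item NIU, Y., PATI, D. \& MALLICK, B. (2019). Bayesian graph selection consistency under model misspecification. arXiv:1901.04134.
\item TAN, V. Y. F., ANANDKUMAR, A. \& WILLSKY, A. S. (2011). Learning high-dimensional Markov forest distributions: analysis of error rates. \emph{J. Mach. Learn. Res.} \textbf{12}, 1617--1653.
\end{description}

\appendix
\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:fclt}.}
Constants may depend on the types and their tables. Let $X_v^j$ be the value of variable $v$ in unit $j$, and let $\hat p_v$ be the empirical distribution of $v$.

\medskip
\noindent\emph{Expansion of the increments.}
Put $\eta_\alpha(y)=\log\Gamma(y+\alpha)-\log\Gamma(y)-\alpha\log y$. Then $\eta_\alpha(y)=O(y^{-1})$ and $\eta_\alpha'(y)=O(y^{-2})$. Define
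\[
\hat\chi_v=\log\Gamma(r_v/2)+\tfrac12\sum_i\log\hat p_v(i),\qquad
\varphi_v(r)=r\hat\chi_v+\sum_{i}\eta_{r/2}(N\hat p_v(i)).
\]
Formula (\ref{eq:dir}), with all counts equal to $1/2$, gives on $\cE$ the exact identity
\begin{equation}\label{eq:incr}
H(v+1)-H(v)=\varphi_v(r_{v+1})-\varphi_{v+1}(r_v).
\end{equation}
For a state $y=(a,i_1,\dots,i_d)$ put $r(y)=r_a$, and
\[
u(y)=\begin{cases}\chi_a,&d=0,\\ \tfrac12\{1/\mu_a(i_1)-r_a\},&d=1,\\ \tfrac14\{r_a-r_a^2\,\mathbf 1(i_1=i_2)\},&d=2.\end{cases}
\]
For a set $A$ of $d$ units let $Y_v^A=(a_v,(X_v^j)_{j\in A})$, and put $U_v=\binom Nd^{-1}\sum_Au(Y_v^A)$. Write
\begin{equation}\label{eq:exp}
\varphi_v(r)=c_N(a_v,r)+rU_v+\psi_v(r),
\end{equation}
where, for $d=0,1,2$ respectively,
\[
c_N(a,r)=0,\qquad r\chi_a,\qquad r\chi_a-\frac{r(r_a^2-r_a)}{4N}+r_a\eta_{r/2}(N/r_a).
\]
Set $\psi_v=0$ instead if some $\hat p_v(i)<\mu_{a_v}(i)/2$. For large $q$ this does not happen on $\cE$. Taylor's formula gives
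\[
|\psi_v(r)|\le K\big(\|\hat p_v-\mu_{a_v}\|+N^{-1/2}\big)^{d+1},\qquad\text{so that}\quad E\psi_v(r)^2=O(N^{-d-1}).
\]
For $d=2$ we have used that the linear term vanishes, and that
\[
-\tfrac14\sum_i\{r_v\hat p_v(i)-1\}^2=-\frac{r_v^2-r_v}{4N}+\frac{N-1}N\,U_v .
\]
We now sum (\ref{eq:incr}), taking the three terms of (\ref{eq:exp}) separately.

\medskip
\noindent\emph{The terms $c_N$ and $\psi$.}
The terms in $c_N$ telescope, and contribute $O(1)$. For $d=1$ this is because $\chi_a$ is an affine function of $r_a$, so that $r_b\chi_a-r_a\chi_b$ is a fixed multiple of $r_b-r_a$. For $d=2$ it is because the two kinds of change of type alternate along the chain, and contribute opposite amounts.

For $\psi$ we use forward and backward martingales, in the manner of Lyons and Zheng (1988). With $\bar\psi_v=\sum_a\lambda_a\psi_v(r_a)$, the contribution to $H(s)-H(1)$ is
\[
\sum_{v<s}\{\psi_v(r_{v+1})-\bar\psi_v\}-\sum_{v<s}\{\psi_{v+1}(r_v)-\bar\psi_{v+1}\}+\bar\psi_1-\bar\psi_s.
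\]
All the tables have the prescribed margins. Hence $a_{v+1}$ is independent of the types and data at $1,\dots,v$, and $a_v$ is independent of those at $v+1,\dots,q$. The first sum is thus a martingale, and the terms of the second are martingale differences in reverse order. By Doob's inequality and $\max_s\bar\psi_s^2\le\sum_s\bar\psi_s^2$, the whole expression is
\[
O_P(q^{1/2}N^{-(d+1)/2})=o_P(b),
\]
uniformly in $s$.

\medskip
\noindent\emph{The main term.}
It remains to consider
\begin{equation}\label{eq:main}
\binom Nd^{-1}\sum_{v<s}\sum_A\zeta(Y_v^A,Y_{v+1}^A),\qquad \zeta(y,y')=r(y')u(y)-r(y)u(y').
\end{equation}
For fixed $A$, the sequence $Y_v=Y_v^A$ is a stationary Markov chain on a finite set, with a positive transition matrix. It is Markov also with respect to the filtration generated by all types and data up to $v$. We have $E\zeta(Y_1,Y_2)=0$. For $d=0$ this follows by symmetry. For $d\ge1$, $\zeta$ is in fact \emph{degenerate}: its conditional mean is zero given all the types and all the units except any one member of $A$.

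Following Gordin (1969), continue the chain indefinitely and put
\[
f(y)=\sum_{v\ge1}E\{\zeta(Y_v,Y_{v+1})\mid Y_1=y\},\qquad \xi(y,y')=\zeta(y,y')+f(y')-f(y).
\]
The series converges geometrically, and $E\{\xi(Y_1,Y_2)\mid Y_1\}=0$. For $d\ge1$, each term of $f(a,i_1,\dots,i_d)$ averages to zero over any one $i_j$ under $\mu_a$. So $f$ and $\xi$ are degenerate too. Define
\begin{equation}\label{eq:sigma}
\sigma_0^2=E\xi(Y_1,Y_2)^2,\qquad\sigma^2=d!\,\sigma_0^2 .
\end{equation}
For $d=0$, $\xi$ is obtained from $\zeta$ by centring $r$ and $\chi$. This gives the value of $\sigma^2$ stated in Theorem \ref{th:random}.

If $\sigma_0=0$, then $\zeta(y,y')=f(y)-f(y')$ for all states. The sum $\zeta(y,y')+\zeta(y',y'')+\zeta(y'',y)$ then always vanishes. Up to sign, this sum is twice the area of the triangle formed by the three points $(r,u)$. All such points would therefore be collinear. For $d=0$ this is excluded by assumption. For $d\ge1$ it is impossible, because $u$ takes two values within some type and $r$ is not constant. Hence $\sigma>0$.

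The variables
\[
M_v=\binom Nd^{-1/2}\sum_A\xi(Y_v^A,Y_{v+1}^A)
\]
are martingale differences, and $EM_v^2=\sigma_0^2$ by degeneracy. In the expansion of $EM_v^4$, a term vanishes unless every unit in it appears at least twice. There remain $O(N^{2d})$ terms, so that $EM_v^4\le K$. The same bound holds for $\binom Nd^{-1/2}\sum_Af(Y_v^A)$, whose largest absolute value over $v\le q$ is therefore $O_P(q^{1/4})$. Thus (\ref{eq:main}) equals
\[
\binom Nd^{-1/2}\Big\{\sum_{v<s}M_v+O_P(q^{1/4})\Big\},
\]
uniformly in $s$. Doob's inequality now gives the first assertion of the lemma.

Finally let $z>0$, so that $N^{d+2}=O(q)$ and $b\to\infty$. Each term in the expansion of $\mathrm{Cov}(M_v^2,M_{v+j}^2)$ involves at most eight units. These units and the types form a finite Markov chain with a positive transition matrix. Together with the bound on fourth moments, this gives
\[
|\mathrm{Cov}(M_v^2,M_{v+j}^2)|\le K\min(1,N^4e^{-cj}).
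\]
Hence $q^{-1}\sum_{v<qt}M_v^2$ has variance $O(q^{-1}\log N)$, and converges in probability to $\sigma_0^2t$ for each $t$. For an array of martingale differences with bounded fourth moments, this implies that $q^{-1/2}\sum_{v<qt}M_v$ converges weakly to $\sigma_0W_t$ (McLeish, 1974). Since $\sigma_0q^{1/2}\binom Nd^{-1/2}\sim b$, and the other contributions to $H$ are $o_P(b)$, the lemma is proved. \hfill$\Box$

\end{document}
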